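# Finite-Time Analysis of Agnostic Classification with Limited Data Retention

Claude

*Autonomous unpublished manuscript*

## Abstract

A data retention rule requires each example to be deleted within $m$ rounds of its arrival. Immorlica et al. (2024) asked how well one can learn when the retained examples are the learner's only state. They showed that polylogarithmic retention attains the full-data rate in mean estimation and linear regression. In this paper, we answer their question for agnostic classification. For every fixed VC dimension $d\ge3$, the retention needed to attain the full-data rate $T^{-1/2}$ on a stream of length $T$ is $T^{1-1/d}$, up to logarithmic factors and in the worst case over classes. More generally, for $T^{(d+1)/(2d)}\le m\le T$, the minimax excess risk is $\min\{T,\,mT^{1/d}\}^{-1/2}$ up to logarithmic factors. The lower bound also holds for improper learners with $m\log T$ bits of unrestricted memory.

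## 1 Introduction

Privacy regulations often limit how long personal data may be stored. Immorlica et al. (2024) formalized a strict version of this requirement: between rounds, a learner may hold a subset of its last $m$ examples and nothing else. Keeping all $m$ examples gives the accuracy of a sample of size $m$. One can do better, because the choice of subset can carry information about examples that have already been deleted. In mean estimation and linear regression, the improvement is exponential.

These results leave classification open, and their method faces two obstacles there. First, the risk is not convex, so there is no single gradient iterate that summarizes the past. Second, a member of an infinite VC class need not have a short description. It can be described through examples, but those examples expire.

The last $m$ examples form a first-in-first-out replay buffer, of the kind analyzed by Lim and Lee (2024). In temporal-difference learning, they split the noise into the error of a uniformly sampled mini-batch relative to the buffer, and the error of the buffer relative to the data distribution. Bernstein's inequality controls the first part. The second is controlled for all bounded iterates at once, so the iterate may depend on the buffer.

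Both of our bounds have steps that resemble this split. Our learner treats each buffer as a substitute for the distribution, uniformly over hypotheses, and draws a mini-batch of hypotheses from it. Our lower bound treats a capped likelihood ratio as a bounded iterate and controls its noise by passing through a mini-batch. The two bounds match. They show that retention $m$ is worth $\min\{T,mT^{1/d}\}$ examples in the range stated above.

### 1.1 Related works

**Limited data retention.** The closest work is Immorlica et al. (2024). They attain squared error $\epsilon$ with retention polynomial in the dimension and in $\log(1/\epsilon)$, and give a nearly matching lower bound. The model, and the idea of encoding state in the choice of subset, are theirs. Our work differs in three ways:

1. They study two convex problems, whereas we study arbitrary VC classes under arbitrary distributions.
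2. They simulate stochastic gradient descent through random subset sums. We run many comparisons between hypotheses in parallel, and store the results in the pattern of deletions.
3. Their retention thresholds are polylogarithmic in the stream length, whereas ours is polynomial.

Li et al. (2020) study regression when the oldest example is deleted in every round. Ginart et al. (2019) study the removal of an example's influence from a trained model, which is a different requirement.

**Learning with bounded memory.** Small $\epsilon$-approximations exist for VC classes (Matoušek et al., 1993) and can be maintained over a stream (Bagchi et al., 2007), but they may contain arbitrarily old examples. Assadi and Wang (2020) study selection by noisy comparisons in small memory, and Peng and Rubinstein (2023) study prediction with experts. Lower bounds have been obtained from communication complexity (Shamir, 2014; Dagan and Shamir, 2018) and from branching programs (Raz, 2016; Garg et al., 2021). Section 3.7 compares them with ours.

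## 2 Preliminaries

### 2.1 Agnostic classification

Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge2$. To avoid measurability issues, we take $\mathcal H$ to be countable and fix an enumeration of it. The examples $Z_t=(X_t,Y_t)$, $1\le t\le T$, are drawn independently from an unknown distribution $D$. Define

$$R(h):=\mathbb P[h(X)\ne Y],\qquad \rho(h,h'):=\mathbb P[h(X)\ne h'(X)],\qquad \Delta:=\sqrt\rho .$$

Both $\rho$ and $\Delta$ are pseudometrics. For a sample $B$ of size $n$, their empirical versions are $\rho_B$ and $\Delta_B$, and the empirical risk is $R_B$.

Let $h[B]$ be the first hypothesis that agrees with $h$ on $B$, and let $\mathcal H[B]:=\{h[B]:h\in\mathcal H\}$. Sauer's lemma gives $|\mathcal H[B]|\le(n+1)^d$. Throughout, $T\ge16$ and $\ell:=\lceil\log_2T\rceil$.

### 2.2 Learning with limited retention

We use the model of Immorlica et al. (2024), with the convention that a stored example carries the arrival time that determines its deadline.

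**Definition 2.1.** A learner with retention $m\le T$ has state $W_t=\{(i,Z_i):i\in I_t\}$, where $I_0=\emptyset$ and

$$I_t\subseteq(I_{t-1}\cup\{t\})\cap\{t-m+1,\dots,t\}.$$

The set $I_t$ is computed from $t$, $W_{t-1}$, $Z_t$ and fresh random bits. The output $\hat h:\mathcal X\to\{-1,1\}$ is computed from $W_T$ and fresh random bits. The learner knows $\mathcal H$, $m$ and $T$.

The minimax excess risk is

$$\mathcal E_d(m,T):=\sup_{\mathcal H:\,\mathrm{VC}(\mathcal H)\le d}\ \inf_{\text{learner}}\ \sup_D\Big(\mathbb E[R(\hat h)]-\inf_{h\in\mathcal H}R(h)\Big).$$

Even without deletion, $\mathcal E_d(m,T)\ge cT^{-1/2}$ (Devroye and Lugosi, 1995).

### 2.3 Projective hyperplanes

The lower bound uses the following class. Let $q\ge16$ be a power of two. The $d$-dimensional projective space over $\mathbb F_q$ has $N:=(q^{d+1}-1)/(q-1)$ points and $N$ hyperplanes. Each hyperplane contains a fraction

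$$\omega:=\frac{q^d-1}{q^{d+1}-1}\in\Big[\frac1{2q},\frac1q\Big]$$

of the points. For a hyperplane $p$, let $g_p(x):=1\{x\in p\}-\omega$ and $h_p:=\operatorname{sign}(g_p)$.

**Lemma 2.2.** The class $\{h_p\}$ has VC dimension at most $d$. For a uniform point $X$, every $v\in\mathbb R^N$ and every real function $f$,

$$\mathbb E\Big[\Big(\sum_pv_pg_p(X)\Big)^2\Big]\le\omega\|v\|_2^2,\qquad \sum_p\big(\mathbb E[f(X)g_p(X)]\big)^2\le\omega\,\mathbb E[f(X)^2].$$

Appendix A.3 contains the proof.

## 3 Main results

### 3.1 Classification with a replay buffer

The learner uses the last $2nP$ rounds, divided into $P$ phases of length $2n$. The first $n$ examples of phase $k$ are all kept, and form the buffer $B_k$. The other $n$ examples are used only for storage: keeping one writes the bit 1, and deleting it writes the bit 0.

Two nearby hypotheses can be compared with few examples, since their losses rarely differ. We therefore arrange a cover of $\mathcal H$ in a list whose nearby positions hold nearby hypotheses. The construction is related to the spanning paths of Chazelle and Welzl (1989). Fix $\delta=2^{-J}$ with $J\ge1$, and let $A_d:=e(d+1)(2e)^d$.

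**Lemma 3.1.** For every sample $B$ and integer $K\ge9A_d\delta^{-d}$, there is a list $f_1,\dots,f_K$, whose entries are blanks or members of $\mathcal H[B]$, such that:

1. every $h\in\mathcal H$ has $\rho_B(h,f_i)\le\delta$ for some nonblank $f_i$;
2. $\rho_B(f_i,f_j)\le\delta|i-j|$ for all nonblank $f_i,f_j$.

The proof is in Appendix A.4. We fix one such list for each $B$. Let the mini-batch size $L$ be a power of two, and let $K$ be the smallest power of two that is at least $\max\{L,9A_d\delta^{-d}\}$.

We call a stored hypothesis an *anchor*. It is stored by its index in $\mathcal H[B_k]$. When the buffer changes, the anchor $f$ must be replaced by $f[B_{k+1}]$, so it drifts. To compensate, the learner evaluates the local minimizer

$$\pi_B(f,r):=\arg\min\{R_B(h):h\in\mathcal H[B],\ \Delta_B(h,f)\le r\}$$

in place of $f$. The radii are $r_i:=6i\sqrt\delta$, and all ties are broken deterministically.

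---

**Algorithm 1: Classification with a replay buffer**

Start with no tournaments and no champion. In phase $k=1,\dots,P$:

1. For each open tournament, let $i$ be its stage. For each nonblank entry $f$, add to its counter the number of mistakes of $\pi_{B_{k-1}}(f,r_i)$ on $B_k$.
2. For each tournament that has now spent $2^i$ phases in stage $i$:
   - If $i<J$, match entries $2j-1$ and $2j$ for every $j$. Keep the one with the smaller counter, where a blank loses to any anchor. Reset the counters and enter stage $i+1$.
   - If $i=J$, compare its nonblank entries and the current champion. The one with the smallest counter becomes the champion and keeps that counter. Close the tournament.
3. Replace every anchor $f$, including the champion, by $f[B_k]$.
4. Cut the list of $B_k$ into $K/L$ consecutive segments of length $L$, and draw one uniformly. Open a tournament in stage 1 on this mini-batch, with zero counters.

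Output $\pi_{B_P}(\text{champion},r_{J+1})$, or any member of $\mathcal H$ if there is no champion.

---

The parameters are required to satisfy

$$\frac1\delta\le L\le\frac n{8d\ell^2},\qquad P=\frac2\delta+\frac{\ell K}L,\qquad 2nP\le T.\tag{1}$$

We call $\mathcal H$ *small* if $|\mathcal H|\le T^{2d}$. For a small class, anchors are stored by their index in $\mathcal H$, and step 3 is omitted.

**Lemma 3.2.** Under (1), Algorithm 1 can be implemented with retention $4n$.

The implementation is described in Appendix A.5.

### 3.2 Upper bound

Anchors and local minimizers depend on the buffer on which they are used. Like Lim and Lee (2024), we handle this dependence by bounding the error of the buffer uniformly. Let $a:=32d\ell/n$.

**Lemma 3.3.** Suppose $2n+1\le T$. With probability at least $1-T^{-2}$, a buffer $B$ satisfies the following for all $h,h'\in\mathcal H$:

1. $|\Delta_B(h,h')-\Delta(h,h')|\le2\sqrt a$;
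2. $|R_B(h)-R_B(h')-R(h)+R(h')|\le\Delta(h,h')\sqrt a+a$.

The proof is in Appendix A.6. By item 1, each execution of step 3 moves an anchor by at most $4a$ in $\rho$. The next lemma allows the total movement to be as large as $\delta$, which can greatly exceed the final error.

**Lemma 3.4.** Suppose that (1) holds, and that either $4aP\le\delta$ or $\mathcal H$ is small. Then Algorithm 1 has expected excess risk at most $13(J+2)^2\sqrt{a\delta}+4/T$.

The proof is in Appendix A.7. Optimizing $\delta$ gives our first main result.

**Theorem 3.5.**

1. For $d\ge3$ and $1\le m\le T$,

$$\mathcal E_d(m,T)\le C_d\,\ell^{7/2}\Bigg(\underbrace{\frac1{\sqrt T}}_{E_1:\text{ sampling}}+\underbrace{\frac1{\sqrt{mT^{1/d}}}}_{E_2:\text{ limited memory}}+\underbrace{\frac1{m^{1/2+1/(d+1)}}}_{E_3:\text{ drift of anchors}}\Bigg).$$

2. For $d\ge2$ and $T^{1/d}\le m\le T$, every small class can be learned with retention $m$ and expected excess risk at most $C_d\ell^{7/2}(E_1+E_2)$.

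In both cases the output belongs to $\mathcal H$.

The proof is in Appendix A.8. Up to logarithms, the error is $\sqrt{\delta/m}$, and each term comes from one constraint on $\delta$. A tournament takes about $m/\delta$ rounds, which gives $E_1$. Sampling the right segment takes about $\delta^{-d}$ rounds, which gives $E_2$. During that search an anchor drifts by about $\delta^{-d}/m^2$, and keeping this below $\delta$ gives $E_3$.

### 3.3 Comparative analysis

Table 1 lists the resources that suffice for excess risk $\tilde O(T^{-1/2})$ when $d\ge3$. Streaming $\epsilon$-approximations solve a harder problem, since they estimate every risk. For learning, Algorithm 1 stores polynomially fewer examples and also meets a deletion deadline.

**Table 1.** Resources for the full-data rate, up to logarithmic factors.

| Method | Stored examples | Age of oldest example |
|---|---|---|
| **Algorithm 1** | $T^{1-1/d}$ | $T^{1-1/d}$ |
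| Empirical risk minimization | $T$ | $T$ |
| Streaming $\epsilon$-approximations | $T^{1-1/(d+1)}$ | up to $T$ |

### 3.4 Analysis framework for the lower bound

Let $0<b\le1/2$. Under $D_p$, the point $X$ is uniform and

$$\mathbb P[Y=y\mid X]=\frac{1+b\,y\,g_p(X)}2 .$$

Under $D_0$, the point is uniform and the label is an independent fair sign. We write $\mathbb P_p$ and $\mathbb P_0$ for the corresponding laws of a run.

We consider any *streaming learner with $e^M$ states*. Its initial state is fixed, each $W_t$ takes at most $e^M$ values, and $W_t$ is a randomized function of $(t,W_{t-1},Z_t)$. Its output is a randomized function of $W_T$. Assume

$$T\le N,\qquad 1/\omega\le M\le N^2,\tag{2}$$

and put $\kappa:=1+\lceil\log_2N\rceil$.

The likelihood ratio $\Lambda_t(p)$ of $W_t$ under $\mathbb P_p$ relative to $\mathbb P_0$ satisfies

$$\Lambda_t(p)=\mathbb E_0\big[\Lambda_{t-1}(p)\,(1+bY_tg_p(X_t))\,\big|\,W_t\big].$$

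To obtain a bounded iterate, we cap this recursion, in the spirit of the truncation arguments of Garg et al. (2021). Set $V_0(p):=1$ and

$$V_t(p):=\min\big\{2,\ \mathbb E_0[V_{t-1}(p)+\xi_t(p)\mid W_t]\big\},\qquad \xi_t(p):=bY_tV_{t-1}(p)g_p(X_t).\tag{3}$$

Let $\mathcal I$ be the family of dyadic intervals $\{j2^i+1,\dots,(j+1)2^i\}$ contained in $\{1,\dots,T\}$. For $I\in\mathcal I$, define

$$\zeta_I(p):=\mathbb E_0\Big[\sum_{t\in I}\xi_t(p)\,\Big|\,W_{\max I}\Big].$$

This is the part of the noise in $I$ that the learner remembers at the end of $I$. A dyadic decomposition, as in the Rademacher–Menshov inequality, bounds the mass removed by the cap.

**Lemma 3.6.** For every $p$ and every function $\phi$ with values in $[0,1]$,

$$\mathbb E_p[\phi(W_T)]\le2\,\mathbb E_0[\phi(W_T)]+\sum_{I\in\mathcal I}\mathbb E_0\big[(\zeta_I(p)-1/\kappa)_+\big].$$

The proof is in Appendix A.9.

### 3.5 Bounds on noise

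For a probability vector $\mu$ on hyperplanes, define

$$c_t(\mu):=\tfrac12\sum_p\mu_pV_{t-1}(p)g_p(X_t).$$

The $\mu$-average of the noise at time $t$ is $2bY_tc_t(\mu)$. Small values of $c_t(\mu)$ can be handled by a union bound over the learner's states. For large values, that union bound is too costly, and we use a two-part decomposition instead:

1. We replace $\mu$ by a mini-batch drawn from it. Bernstein's inequality controls this error, even if $\mu$ depends on the stream.
2. We compare the stream with the data distribution, simultaneously for all mini-batches.

The sampling step is Maurey's empirical method, as used by Rudelson and Vershynin (2008).

**Lemma 3.7.** Fix $I\in\mathcal I$. With $\mathbb P_0$-probability at least $1-N^{-3}$, all probability vectors $\mu$ and all $u\in(0,1]$ satisfy

$$\#\{t\in I:|c_t(\mu)|>u\}\le C\left(\frac{\omega|I|\,\|\mu\|_2^2+\omega\kappa^2}{u^2}+\frac{\kappa^2}u\right).$$

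**Lemma 3.8.** There is an absolute constant $C_1\ge1$ such that, for $b:=(2C_1\kappa^4\sqrt{\omega M})^{-1}$ and every $I\in\mathcal I$,

$$\sum_p\mathbb E_0\big[(\zeta_I(p)-1/\kappa)_+\big]\le|I|\,\big(\kappa^{-4}+2N^{-2}\big).$$

The proofs are in Appendices A.10 and A.11.

### 3.6 Lower bound

**Theorem 3.9.** Let $d\ge2$.

1. Under (2), every streaming learner with $e^M$ states has expected excess risk at least $c\,\kappa^{-4}\sqrt{\omega/M}$ on some $D_p$, relative to the hyperplane class.
2. For $T\ge16^d$ and $T^{1/d}\le m\le T$,

$$\mathcal E_d(m,T)\ge\frac{c}{\ell^{9/2}\sqrt{mT^{1/d}}},$$

and this bound already holds for a small class.

The proof is in Appendix A.12. Since $E_3\le E_2$ exactly when $m\ge T^{(d+1)/(2d)}$, Theorems 3.5 and 3.9 and the classical bound in Section 2.2 give the following.

**Corollary 3.10.** Fix $d\ge3$. For $T\ge16^d$ and $T^{(d+1)/(2d)}\le m\le T$,

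$$\mathcal E_d(m,T)=\tilde\Theta\Big(\min\{T,\ mT^{1/d}\}^{-1/2}\Big).$$

For $d\ge3$, this range contains $m=\lceil T^{1-1/d}\rceil$, so that retention attains the full-data rate. Any polynomially smaller retention gives a polynomially larger error, by Theorem 3.9 and the monotonicity of $\mathcal E_d$ in $m$. Equivalently, learning to excess risk $\epsilon$ from $\tilde O(\epsilon^{-2})$ examples requires retention $\tilde\Theta(\epsilon^{-2+2/d})$.

### 3.7 Comparative analysis

Table 2 shows that the exponential saving found by Immorlica et al. (2024) does not extend to classification.

**Table 2.** Retention needed for the full-data rate in fixed dimension.

| Work | Problem | Retention |
|---|---|---|
| **This paper** | VC classes, $d\ge3$ | $\tilde\Theta(T^{1-1/d})$ |
| Immorlica et al. (2024) | Mean estimation, linear regression | $\mathrm{polylog}(T)$ |

Dagan and Shamir (2018) derive memory bounds from the total communication needed to detect a very weak perturbation. In our instance, $\tilde O(M)$ examples already identify $p$, so the total communication needed is only $\tilde O(M)$. Our proof instead charges the learner for what it remembers on each time scale.

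For noisy parities, Garg et al. (2021) prove a memory bound that grows like the inverse of the label bias. Matching Theorem 3.5 requires the inverse square. For the hyperplane class and $T\le N$, Theorem 3.9 provides this: it applies with $M$ of order $1/(b^2\omega)$, up to logarithms.

## 4 Conclusion

For every fixed $d\ge3$, we have determined the retention needed for agnostic classification at the full-data rate: it is $T^{1-1/d}$ up to logarithmic factors. The tradeoff $\min\{T,mT^{1/d}\}^{-1/2}$ is tight for general classes when $m\ge T^{(d+1)/(2d)}$. For small classes it is tight whenever $d\ge2$ and $m\ge T^{1/d}$. We have not determined the threshold for general classes with $d\le2$, or whether the term $E_3$ is necessary at shorter retention.

## A Appendix

### A.1 Notations

The symbols $c,C$ denote positive absolute constants, and $c_d,C_d$ denote positive constants depending only on $d$. Their values may change between occurrences. The notations $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log T$. We write $z_+:=\max\{z,0\}$.

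### A.2 Technical lemmas

**Lemma A.1** (Haussler, 1995). For every sample $B$ and $\epsilon\in(0,1]$, a subset of $\mathcal H$ whose pairwise $\rho_B$-distances exceed $\epsilon$ has at most $A_d\epsilon^{-d}$ elements.

**Lemma A.2** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let a class of sets have growth function $\Pi$, and let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. Put $\beta:=4(\ln\Pi(2n)+\ln(8/\gamma))/n$. With probability at least $1-\gamma$, every set $E$ in the class satisfies

$$Q(E)-Q_n(E)\le\sqrt{\beta Q(E)},\qquad Q_n(E)-Q(E)\le\sqrt{\beta Q_n(E)}.$$

In particular, $|Q_n(E)-Q(E)|\le\sqrt{\beta Q(E)}+\beta$.

**Lemma A.3** (Freedman, 1975). Let $S$ be a sum of martingale differences bounded by $G$ in absolute value, and let $U$ be the sum of their conditional variances. For $z,v>0$,

$$\mathbb P[|S|\ge z,\ U\le v]\le2\exp\Big(-\frac{z^2}{2v+2Gz/3}\Big).$$

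For $z=\sqrt{2vx}+2Gx/3$, the right side is at most $2e^{-x}$. The independent case is Bernstein's inequality.

### A.3 Proof of Lemma 2.2

If $d+1$ points were shattered, they would lie in one hyperplane, which is a $d$-dimensional subspace of $\mathbb F_q^{d+1}$. One of them would then lie in the span of the others. No hyperplane could contain the others and exclude it, a contradiction.

Two distinct hyperplanes share a fraction $\omega':=(q^{d-1}-1)/(q^{d+1}-1)\le\omega^2$ of the points. Hence

$$\mathbb E\Big[\Big(\sum_pv_pg_p(X)\Big)^2\Big]=(\omega-\omega')\|v\|_2^2+(\omega'-\omega^2)\Big(\sum_pv_p\Big)^2\le\omega\|v\|_2^2 .$$

The last inequality of the lemma follows because the map $v\mapsto\sum_pv_pg_p$ and its adjoint have the same norm. ∎

### A.4 Proof of Lemma 3.1

Choose nested sets $\mathcal N_0\subseteq\dots\subseteq\mathcal N_J\subseteq\mathcal H[B]$, where $\mathcal N_j$ is maximal with pairwise $\rho_B$-distances greater than $2^{-j}$. Then $|\mathcal N_0|=1$, and $\mathcal N_j$ is a $2^{-j}$-cover of $\mathcal H$.

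Join each element of $\mathcal N_j\setminus\mathcal N_{j-1}$ to a nearest element of $\mathcal N_{j-1}$, and assign this edge the length $2^{1-j}$. That length is a positive multiple of $\delta$ and is at least the distance between the endpoints. By Lemma A.1 and $d\ge2$, the resulting tree has total length at most

$$\sum_{j=1}^JA_d2^{jd}\,2^{1-j}\le4A_d\delta^{1-d}.$$

Traverse the tree depth first, using each edge twice. If a vertex is first reached after length $z$, place it at position $1+z/\delta$. These positions are distinct integers, and they are at most $1+8A_d\delta^{-d}\le K$. Leave the other positions blank.

Item 1 holds because $\mathcal N_J$ is a $\delta$-cover. Item 2 follows from the triangle inequality along the traversal. ∎

### A.5 Proof of Lemma 3.2

One tournament opens in each phase, and the schedule of stages is deterministic. At the end of a phase, at most $2^i$ tournaments are in stage $i$, each with $L/2^{i-1}$ entries. Including the champion, there are at most $2LJ+1$ entries.

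An entry needs at most $2d\ell$ bits for its index and one bit to mark a blank. Its counter is at most $n/\delta\le T/4$ and needs at most $\ell$ bits. The random segment index needs $\log_2(K/L)\le\ell$ bits. Since $J\le\ell$, the total is at most

$$(2LJ+1)\,3d\ell+\ell\le8dL\ell^2\le n .$$

During phase $k$, the learner keeps $B_{k-1}$, the examples that encode the previous record, and $B_k$. In the second half of the phase, its first $\log_2(K/L)$ decisions to keep or delete are fair coin flips. They specify the segment.

The new record is then a deterministic function of the stored data and $k$. In each remaining round, the learner recomputes the record and writes its next bit. At the end of phase $k$, it deletes everything from phase $k-1$. Thus every stored example belongs to the last $4n$ rounds. ∎

### A.6 Proof of Lemma 3.3

Apply Lemma A.2 with $\gamma=T^{-2}$ to the sets $E_{h,h'}:=\{(x,y):h(x)\ne y=h'(x)\}$. Here $\Pi(2n)\le(2n+1)^{2d}$, so $2\beta\le8(2d+3)\ell/n\le a$.

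The distance $\rho(h,h')$ is the sum of the probabilities of $E_{h,h'}$ and $E_{h',h}$, and $R(h)-R(h')$ is their difference. Each of these two quantities therefore differs from its empirical version by at most $\sqrt{2\beta\rho}+2\beta\le\Delta\sqrt a+a$. This proves item 2.

It also gives $\Delta_B^2\le(\Delta+\sqrt a)^2$ and $(\Delta-\sqrt a/2)^2\le\Delta_B^2+5a/4$, which imply item 1. ∎

### A.7 Proof of Lemma 3.4

Put $s:=\sqrt\delta$. By (1) and $\ell\ge4$, we have $a\le\delta$. Fix $h^*\in\mathcal H$ with $R(h^*)\le\inf_{\mathcal H}R+1/T$.

**Drift.** With probability at least $1-1/T$, Lemma 3.3 holds for all $P$ buffers. Call this event $\Omega$.

For an anchor, let $f^\circ$ be the hypothesis that was originally drawn in step 4. On $\Omega$, every later version $f$ satisfies $\rho(f,f^\circ)\le4aP\le\delta$. For a small class, $f=f^\circ$. In either case, every buffer $B$ and every $h\in\mathcal H$ satisfy

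$$|\Delta_B(h,f)-\Delta(h,f^\circ)|\le2\sqrt a+s\le3s.\tag{4}$$

In particular, every local minimizer $\pi=\pi_B(f,r_i)$ satisfies

$$\Delta(\pi,f^\circ)\le r_i+3s=r_{i+1}-3s.\tag{5}$$

**Accuracy of the counters.** The *score* of an anchor in stage $i$ is its final counter divided by $n2^i$. Its *mean risk* is the average risk of the $2^i$ local minimizers evaluated for it in that stage.

Two anchors matched in stage $i$ come from positions less than $2^i$ apart in the same list. On $\Omega$, Lemma 3.1, Lemma 3.3 and (5) show that their local minimizers $\pi,\pi'$ satisfy

$$\Delta(\pi,\pi')\le(2^{i/2}+2)s+2(6i+3)s\le17\cdot2^{i/2}s .$$

Each local minimizer is determined before the buffer on which it is evaluated arrives. The difference of the two counters is therefore a sum of $n2^i$ terms in $[-1,1]$, each with conditional mean $R(\pi)-R(\pi')$ and conditional variance at most $\rho(\pi,\pi')$.

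Apply Lemma A.3 with $G=2$, $v=289\cdot4^in\delta$ and $x=3\ell$. Outside a subset of $\Omega$ of probability at most $2T^{-3}$, the difference of scores is within

$$\sqrt{1734\,\delta\ell/n}+2\ell/n\le6\sqrt{a\delta}$$

of the difference of mean risks. Here we used $\ell/n\le a/64$.

In stage $J$, each score averages $n/\delta$ terms in $[0,1]$. By the Azuma–Hoeffding inequality, it is within $\sqrt{3\ell\delta/(2n)}\le\sqrt{a\delta}$ of its mean risk, except with probability $2T^{-3}$.

The matches and the stage-$J$ entries number at most $PL\le T$ in total. All these estimates thus hold on $\Omega$, outside an event of probability $2T^{-2}$.

**Sampling a good anchor.** Each list contains an entry within empirical $\rho$-distance $\delta$ of $h^*$. Given the buffers, the segments are drawn independently. One of the first $\ell K/L$ mini-batches therefore contains such an entry, except with probability $e^{-\ell}\le1/T$. Its tournament lasts fewer than $2/\delta$ phases, so it closes by phase $P$. From now on, assume all of the above events.

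**Induction over stages.** Put $\eta:=13(J+2)\sqrt{a\delta}$. For $1\le i\le J+1$, call an anchor *$i$-good* if some $h\in\mathcal H$ satisfies

$$\Delta(h,f^\circ)\le r_i-3s,\qquad R(h)\le R(h^*)+(i-1)\eta .$$

The entry sampled above is 1-good, since $\Delta(h^*,f^\circ)\le s+2\sqrt a\le3s$.

Suppose an anchor is $i$-good with witness $h$. By (4), $h[B]$ is feasible in the definition of $\pi=\pi_B(f,r_i)$, so $R_B(\pi)\le R_B(h)$. By (5), $\Delta(\pi,h)\le2r_i$. Lemma 3.3 now gives

$$R(\pi)\le R(h)+2r_i\sqrt a+a\le R(h^*)+(i-1)\eta+13(J+1)\sqrt{a\delta}.\tag{6}$$

If $i<J$, the survivor of this anchor's match has mean risk at most the right side of (6) plus $6\sqrt{a\delta}$. This is at most $R(h^*)+i\eta$. One of the survivor's local minimizers has risk at most this value, and by (5) it witnesses that the survivor is $(i+1)$-good.

If $i=J$, the same argument applies to the final champion, whose score is no larger than that of any stage-$J$ entry of a closed tournament. The champion is therefore $(J+1)$-good, and (6) gives $R(\hat h)\le R(h^*)+(J+1)\eta$. Adding the failure probabilities proves the lemma. ∎

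### A.8 Proof of Theorem 3.5

For item 1, let $Q:=\min\{T/m,\ T^{1/d},\ m^{2/(d+1)}\}$. For item 2, let $Q:=\min\{T/m,\ T^{1/d}\}$. In both cases $Q\le m$, and it suffices to prove the bound $C_d\ell^{7/2}(mQ)^{-1/2}$. Let $\alpha>0$ be a sufficiently small constant depending on $d$.

If $\alpha Q<2\ell^2$, use empirical risk minimization on the last $m$ examples. Its expected excess risk is at most $C\sqrt{d\ell/m}$, which is within the required bound.

Otherwise, let $n:=\lfloor m/4\rfloor$. Let $L$ be the largest power of two not exceeding $n/(8d\ell^2)$, and let $1/\delta$ be the largest power of two not exceeding $\alpha Q/\ell^2$. Since $m\ge Q\ge2\ell^2/\alpha$, we have $n\ge m/8$ and $L\ge m/(128d\ell^2)\ge1/\delta$.

Define $P$ by (1). From $K\le L+18A_d\delta^{-d}$,

$$P\le C_d\Big(\frac\ell\delta+\frac{\ell^3}{m\delta^d}\Big),$$

where $C_d$ does not depend on $\alpha$. Using $mQ\le T$ and $Q^d\le T$, we get $2nP\le C_d(\alpha+\alpha^d)T\le T$. Hence (1) holds.

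For item 1, we also have $Q^{d+1}\le m^2$, and $Q^2\le m$ because $d\ge3$. Therefore

$$\frac{4aP}\delta\le C_d\Big(\frac{\ell^2}{m\delta^2}+\frac{\ell^4}{m^2\delta^{d+1}}\Big)\le C_d(\alpha^2+\alpha^{d+1})\le1 .$$

Lemmas 3.2 and 3.4 now apply. The result follows from $J\le\ell$, $a\delta\le C_d\ell^3/(\alpha mQ)$ and $1/T\le(mQ)^{-1/2}$. ∎

### A.9 Proof of Lemma 3.6

Fix $p$ and omit it from the notation. Under $\mathbb P_0$, the history up to time $t$ is conditionally independent of later states given $W_t$. Thus, if $U$ is determined by that history and $t'\ge t$,

$$\mathbb E_0[U\mid W_{t'}]=\mathbb E_0\big[\mathbb E_0[U\mid W_t]\,\big|\,W_{t'}\big].\tag{7}$$

Define

$$\Xi_t:=\mathbb E_0\Big[\sum_{j\le t}\xi_j\,\Big|\,W_t\Big],\qquad O_t:=1+\Xi_t-V_t,\qquad F_t:=\sum_{I\in\mathcal I:\,\max I\le t}\mathbb E_0\big[(\zeta_I-1/\kappa)_+\,\big|\,W_t\big].$$

By (7), $\mathbb E_0[V_{t-1}+\xi_t\mid W_t]=1+\Xi_t-\mathbb E_0[O_{t-1}\mid W_t]$. Hence (3) becomes

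$$O_t=\max\big\{\Xi_t-1,\ \mathbb E_0[O_{t-1}\mid W_t]\big\}.$$

The set $\{1,\dots,t\}$ is a disjoint union of at most $\kappa$ dyadic intervals, so (7) gives $\Xi_t\le1+F_t$. It also gives $\mathbb E_0[F_{t-1}\mid W_t]\le F_t$. Since $O_0=F_0=0$, induction yields $O_t\le F_t$ for all $t$.

Next, $1+bY_tg_p(X_t)\ge0$, so induction in (3) gives $0\le V_t\le\Lambda_t$. Moreover, $\mathbb E_0[\Lambda_T]=1$ and $\mathbb E_0[\Xi_T]=0$, so $\mathbb E_0[\Lambda_T-V_T]=\mathbb E_0[O_T]$. Therefore

$$\mathbb E_p[\phi]=\mathbb E_0[V_T\phi]+\mathbb E_0[(\Lambda_T-V_T)\phi]\le2\,\mathbb E_0[\phi]+\mathbb E_0[F_T].\qquad∎$$

### A.10 Proof of Lemma 3.7

For $v\in\mathbb R^N$ and a point $x$, define the seminorm

$$\|v\|_{t,x}:=\max\Big\{\Big|\tfrac12\sum_pv_pV_{t-1}(p)g_p(x)\Big|,\ \Big|\sum_pv_pg_p(x)\Big|\Big\}.$$

It is determined by $W_{t-1}$ and $x$, and $|c_t(\mu)|\le\|\mu\|_{t,X_t}$. Write $\mathbb P_x$ for probability over a uniform $x$ with the run held fixed. Since $0\le V_{t-1}\le2$, Lemma 2.2 and Markov's inequality give

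$$\mathbb P_x\big[\|\mu\|_{t,x}>u/5\big]\le50\,\omega\|\mu\|_2^2/u^2.\tag{8}$$

It suffices to treat $u=2^{-j}$ for integers $j\ge0$, at the cost of a factor 4 in $C$. Let $k_u:=\lceil96\kappa(\omega+u)/u^2\rceil$.

**Mini-batch against $\mu$.** Fix the run, $\mu$, $t$ and $x$, and put $z:=\|\mu\|_{t,x}$. Let $\nu$ be the empirical distribution of $k_u$ independent draws from $\mu$.

Each of the two sums defining $\|\nu\|_{t,x}$ is an average of independent variables in $[-\omega,1-\omega]$. Since $g_p^2=\omega(1-\omega)+(1-2\omega)g_p$, their second moments are at most $\omega+z$. Bernstein's inequality gives

$$\mathbb P_\nu\Big[\|\nu-\mu\|_{t,x}>\frac{z+u}4\Big]\le4\exp\Big(-\frac{k_u(z+u)^2}{48(\omega+z+u)}\Big)\le4e^{-2\kappa}\le\frac1N ,$$

where we used that $y^2/(\omega+y)$ increases in $y$. Outside this event,

$$\|\mu\|_{t,x}>u\ \Longrightarrow\ \|\nu\|_{t,x}>u/2\ \Longrightarrow\ \|\mu\|_{t,x}>u/5.\tag{9}$$

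**Stream against the distribution.** Now fix $u$ and a deterministic mini-batch $\nu$. Let $\chi_t:=1\{\|\nu\|_{t,X_t}>u/2\}$. Its conditional mean given the past is $\bar\chi_t:=\mathbb P_x[\|\nu\|_{t,x}>u/2]$.

Since $\mathbb E_0[e^{\chi_t}\mid\text{past}]\le e^{2\bar\chi_t}$, Markov's inequality shows that

$$\sum_{t\in I}\chi_t\le2\sum_{t\in I}\bar\chi_t+5\kappa k_u\tag{10}$$

fails with probability at most $N^{-5k_u}$. There are at most $N^{k_u}$ mini-batches, and $k_{2^{-j}}\ge j+1$. Hence (10) holds for all dyadic $u$ and all mini-batches of size $k_u$, except with probability $\sum_{j\ge0}N^{-4(j+1)}\le N^{-3}$.

**Combining the two parts.** Fix a run on which (10) always holds, and take any $\mu$. Average (10) over $\nu$ drawn from $\mu$. By (8), (9) and $|I|\le N$,

$$\Big(1-\frac1N\Big)\#\{t\in I:\|\mu\|_{t,X_t}>u\}\le\frac{100\,\omega|I|\,\|\mu\|_2^2}{u^2}+2+5\kappa k_u .$$

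Substituting the value of $k_u$ proves the lemma. ∎

### A.11 Proof of Lemma 3.8

The set $\{p:\zeta_I(p)>1/\kappa\}$ is a function of $W_{\max I}$. It therefore ranges over a deterministic family $\mathcal A$ of at most $e^M$ sets. By the tower property,

$$\sum_p\mathbb E_0\big[(\zeta_I(p)-1/\kappa)_+\big]\le\mathbb E_0\Big[\max_{A\in\mathcal A}\Big(\sum_{p\in A}\sum_{t\in I}\xi_t(p)-\frac{|A|}\kappa\Big)\Big].\tag{11}$$

The empty set contributes zero. For nonempty $A$, let $\mu$ be uniform on $A$, and write $c_t:=c_t(\mu)$. Put $u_0:=\sqrt{\omega/M}$, and let $\bar c_t$ be $c_t$ clipped to $[-u_0,u_0]$. Then

$$\sum_{t\in I}Y_tc_t\le\sum_{t\in I}Y_t\bar c_t+\sum_{t\in I}(|c_t|-u_0)_+ .$$

**The clipped part.** Under $\mathbb P_0$, the label $Y_t$ is a fair sign independent of $X_t$ and the past. Using $\cosh y\le1+y^2$ on $[-1,1]$ and Lemma 2.2,

$$\mathbb E_0\big[e^{Y_t\bar c_t/u_0}\,\big|\,\text{past}\big]\le\exp\Big(\frac\omega{|A|u_0^2}\Big).$$

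By Markov's inequality and a union bound, with probability at least $1-N^{-3}$ every nonempty $A\in\mathcal A$ satisfies

$$\sum_{t\in I}Y_t\bar c_t\le\frac{\omega|I|}{|A|u_0}+u_0(M+3\kappa).$$

**The remainder.** Since $|c_t|\le1$, integrating Lemma 3.7 over $u\in[u_0,1]$ shows that, with probability at least $1-N^{-3}$, every nonempty $A$ satisfies

$$\sum_{t\in I}(|c_t|-u_0)_+\le C\Big(\frac{\omega|I|}{|A|u_0}+\frac{\omega\kappa^2}{u_0}+\kappa^2\ln\frac1{u_0}\Big).$$

**Conclusion.** By (2), $\omega/u_0=u_0M=\sqrt{\omega M}\ge1$ and $\ln(1/u_0)\le\ln M\le2\kappa$. On the intersection of the two events,

$$\sum_{t\in I}Y_tc_t\le C_1\sqrt{\omega M}\,\Big(\frac{|I|}{|A|}+\kappa^3\Big),$$

where $C_1\ge1$ is absolute and does not depend on $b$. Multiplying by $2b|A|$ gives

$$\sum_{p\in A}\sum_{t\in I}\xi_t(p)\le\frac{|I|}{\kappa^4}+\frac{|A|}\kappa .$$

The maximum in (11) is thus at most $|I|\kappa^{-4}$ with probability at least $1-2N^{-3}$. It is always at most $N|I|$, because $|\xi_t(p)|\le2b\le1$. Taking expectations proves the lemma. ∎

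### A.12 Proof of Theorem 3.9

For item 1, take $b$ from Lemma 3.8. Under $D_p$, a classifier $f$ has risk $\frac12-\frac b2\mathbb E[f(X)g_p(X)]$. Hence $h_p$ is Bayes optimal, and $\mathbb E[h_pg_p]=2\omega(1-\omega)$.

Say that $f$ *finds* $p$ if $\mathbb E[fg_p]\ge\omega$. If $f$ does not find $p$, its excess risk under $D_p$ is at least $b\omega(1-2\omega)/2\ge b\omega/4$. By Lemma 2.2, any classifier finds at most $1/\omega$ hyperplanes.

Apply Lemma 3.6 with $\phi(w):=\mathbb P[\hat h\text{ finds }p\mid W_T=w]$, and average over $p$. Since $\sum_{I\in\mathcal I}|I|\le\kappa T\le\kappa N$, Lemma 3.8 gives

$$\frac1N\sum_p\mathbb P_p[\hat h\text{ finds }p]\le\frac2{\omega N}+\frac1{\kappa^3}+\frac{2\kappa}{N^2}\le\frac12 .$$

The last step uses $\omega N\ge q/2\ge8$ and $N\ge256$. For some $p$, the expected excess risk is therefore at least

$$\frac{b\omega}8=\frac1{16C_1\kappa^4}\sqrt{\frac\omega M}.$$

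For item 2, let $q$ be the smallest power of two with $q\ge T^{1/d}$. Then $16\le q<2T^{1/d}$ and $T\le N\le2^{d+1}T\le T^2$. In particular, the hyperplane class is small and $\kappa\le3\ell$.

A state of a learner with retention $m$ specifies, for each of the last $m$ rounds, either a deletion or one of $2N$ labelled examples. Such a learner is thus a streaming learner with $e^M$ states for $M:=m\ln(2N+1)$. Condition (2) holds, because

$$1/\omega\le2q\le4m\le M\le N^2 .$$

Item 1, together with $\omega\ge T^{-1/d}/4$ and $M\le Cm\ell$, gives the claim. ∎
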